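\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill\rule{2mm}{2mm}\par\medskip}
\newcommand{\algo}[1]{\textsc{Algorithm~#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}

\title{Approximation Schemes for Non-preemptive Speed-scaling:\\
Quasi-polynomial Time on Any Number of Identical Processors,\\
Polynomial Time on $\omega(\log\log n)$ of Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A set of $n$ jobs, each with a work, a release date and a deadline, has to be executed without interruption on $m$ identical processors that draw power $s^{\alpha}$ at speed $s$. The exponent $\alpha>1$ is fixed, $m$ is part of the input, and the objective is the total energy.
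Bampis, Lucarelli and Nemparis obtained approximation ratios exponential in $\alpha$ for agreeable instances and for clique instances.
We give a deterministic $(1+\eps)$-approximation algorithm for all instances.
Its running time is $2^{O(\eps^{-3}\log^4(k/\eps))}$ times a polynomial in the input length, where $k\le n$ is the largest number of pairwise disjoint job intervals inside one job interval.
This is quasi-polynomial in general, and it is an efficient polynomial-time approximation scheme for agreeable and clique instances, where $k\le2$.
Moreover, the running time is polynomial in both the input length and $1/\eps$ on every instance with $m\ge C(\eps^{-2}\log(1/\eps)+\eps^{-1}\log\log n)$, where $C$ depends only on $\alpha$.
\end{abstract}

\section{Introduction}

A speed-scalable processor saves energy by slowing down when its workload permits.
In the model of Yao, Demers and Shenker~\cite{Yao95}, running at speed $s$ costs $s^{\alpha}$ units of energy per unit of time, for a constant $\alpha>1$.
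The input is a set $\mathcal{J}$ of $n$ jobs. The job $J_j$ has work $w_j$, which must be completed within its \emph{active interval} $A_j=[r_j,d_j]$.
We study the version with $m$ identical processors in which every job runs on one processor without interruption.
It is denoted by $S|r_j,d_j|E$, and it is strongly $\mathcal{NP}$-hard already for $m=1$~\cite{Antoniadis12}.

Much of the work on this problem restricts the active intervals.
An instance is \emph{agreeable} if $r_j<r_{j'}$ implies $d_j\le d_{j'}$.
It is a \emph{clique} instance if all active intervals share a point, as they do when there is a common release date or a common deadline.
It is \emph{laminar} if any two active intervals that overlap are nested.

We allow arbitrary instances and measure them by one parameter.
The \emph{width} $k$ of an instance is the largest number of pairwise disjoint active intervals contained in a single active interval.
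Always $1\le k\le n$, and $k$ can be computed greedily.
Clique instances have $k=1$.
Agreeable instances have $k\le2$, because there an active interval contained in another shares an endpoint with it.

\subsection{Related work}

With preemption, an optimal schedule can be found in polynomial time on one processor~\cite{Yao95}, and also on $m$ processors if jobs may migrate~\cite{Albers11,Angel12}.
Without migration, Albers et al.~\cite{Albers07} showed that the problem is strongly $\mathcal{NP}$-hard even if all active intervals coincide, and that this case has a PTAS.
For arbitrary intervals, Greiner et al.~\cite{Greiner09} obtained the ratio $B_{\lceil\alpha\rceil}$, a Bell number, and Bampis et al.~\cite{BKLLS} the ratio $(1+\eps)\tilde B_{\alpha}$, where $\tilde B_\alpha=e^{-1}\sum_{i\ge0}i^{\alpha}/i!$.
On agreeable instances preemption without migration is of no help, so these ratios also hold for $S|\mbox{agreeable}|E$.

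Our starting point is the paper of Bampis, Lucarelli and Nemparis~\cite{BLN}.
By converting optimal preemptive schedules, they achieved the ratio $(2-\frac1m)^{\alpha-1}$ for a common release date or deadline, $(2(2-\frac1m))^{\alpha-1}$ for clique instances, and $(4(2-\frac1m))^{\alpha-1}$ for agreeable instances.
A later paper with Kononov and Letsios~\cite{BKLLN} lowered the last ratio to $(2-\frac1m)^{\alpha-1}$ and gave the ratio $m^{\alpha}n^{(\alpha-1)/m}$ for general instances.
Cohen-Addad et al.~\cite{CLMM} found a ratio for general instances that depends only on $\alpha$ and $w_{\max}/w_{\min}$.
Bampis, Letsios and Lucarelli~\cite{BLL} improved it to $(1+\eps)\tilde B_\alpha(1+w_{\max}/w_{\min})^{\alpha}$, and obtained $(1+\eps)\tilde B_\alpha$ on a single processor.

Two quasi-polynomial algorithms are close to our work.
Huang and Ott~\cite{HuangOtt} gave a quasi-polynomial time approximation scheme for laminar instances on one processor.
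Im et al.~\cite{Im15} developed a dynamic program for non-preemptive jobs of fixed lengths on many machines, whose states are rounded summaries of job sets.
For machine minimization it uses speed $1+\eps$ and twice the optimal number of machines, or speed $2+\eps$ and the optimal number.

\subsection{Our contribution}

We give a deterministic $(1+\eps)$-approximation algorithm for $S|r_j,d_j|E$ with no assumption on the number of processors, the works or the active intervals.
For fixed $\alpha$ it runs in time $2^{O(\eps^{-3}\log^4(k/\eps))}L^{O(1)}$, where $L$ is the input length (Theorem~\ref{thm:main}).
This is quasi-polynomial for general instances.
For every family treated in~\cite{BLN} it is an efficient polynomial-time approximation scheme (EPTAS).
Table~\ref{tbl:results} compares the ratios.

The algorithm distinguishes two cases.
In Section~\ref{section:many} we show that if
\begin{equation}\label{eqn:threshold}
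m\ \ge\ C\left(\eps^{-2}\log(1/\eps)+\eps^{-1}\log\log(k+3)\right),
\end{equation}
where $C$ depends only on $\alpha$, then the natural linear program can be rounded within a factor $1+\eps$ in time polynomial in $L$ and $1/\eps$.
In particular, general instances with $m=\omega(\log\log n)$ have a polynomial-time $(1+o(1))$-approximation.
The order $\log\log n$ is best possible for this linear program (Section~\ref{section:fractional}).
When (\ref{eqn:threshold}) fails we use the dynamic program of Section~\ref{section:few}.
Both cases rest on a structural property proved in Section~\ref{section:containers}.
We do not obtain polynomial time for general instances that violate~(\ref{eqn:threshold}).

\begin{table}[htb]
\begin{center}
\begin{footnotesize}
\begin{tabular}{|l|l|l|}
\hline
Problem & Previous ratio (polynomial time) & Our result\\
\hline\hline
$S|r_j=0,d_j|E$, $S|r_j,d_j=d|E$ & $(2-\frac1m)^{\alpha-1}$ \cite{BLN}, $(1+\eps)\tilde B_\alpha$ \cite{BKLLS} & EPTAS\\
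$S|\mbox{clique}|E$ & $(2(2-\frac1m))^{\alpha-1}$ \cite{BLN} & EPTAS\\
$S|\mbox{agreeable}|E$ & $(2-\frac1m)^{\alpha-1}$ \cite{BKLLN}, $(1+\eps)\tilde B_\alpha$ \cite{BKLLS} & EPTAS\\
\hline
$S|r_j,d_j|E$, any $m$ & $m^{\alpha}n^{(\alpha-1)/m}$ \cite{BKLLN}, & $1+\eps$, quasi-polynomial time\\
 & $(1+\eps)\tilde B_\alpha(1+\frac{w_{\max}}{w_{\min}})^{\alpha}$ \cite{BLL} & \\
$S|r_j,d_j|E$, $m=\omega(\log\log n)$ & as for any $m$ & $1+o(1)$, polynomial time\\
\hline
\end{tabular}
\end{footnotesize}
\caption{Earlier ratios and the new ones, for fixed $\alpha$ and with $m$ part of the input.}
\label{tbl:results}
\end{center}
\end{table}

Several of our tools are borrowed.
Cutting time at points that meet all active intervals goes back to Antoniadis and Huang~\cite{Antoniadis12}.
Linear programs over execution intervals appear in~\cite{CLMM,BLL}.
Using randomized rounding~\cite{RT87} for many machines and another method for few is the plan of Chuzhoy et al.~\cite{Chuzhoy04} for machine minimization.
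Aligned intervals and a recursion over time with compressed job sets are used by Im et al.~\cite{Im15}, and our compression adapts geometric grouping from bin packing~\cite{KK82}.
The main new steps are Proposition~\ref{prop:containers}, the repeated rounding with shrinking intervals in \algo{Many}, and the combination of Proposition~\ref{prop:patterns} with cuts that avoid short active intervals.

\subsection{Notation and Preliminaries}

We fix a rational $\alpha>1$ and put $\beta=\alpha-1$. Hidden constants depend only on $\alpha$, and logarithms are binary.
The data are integers with $w_j>0$ and $r_j<d_j$. We assume $m<n$, since otherwise each job gets its own processor.
In the proofs, $\eps\le1/8$ is a power of two (negative exponents are always allowed) and we establish the ratio $1+O(\eps)$. The theorems follow by rescaling $\eps$.
Irrational quantities are evaluated to polynomially many bits, which affects the ratio by at most another factor $1+\eps$.

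A \emph{slot} is an interval $[a,b)$. The \emph{depth} of a family of intervals is the largest number of them that contain the same time.
By convexity each job runs at constant speed, so $J_j$ consumes energy $w_j^{\alpha}/|I|^{\beta}$ in the slot $I$.
Slots of depth at most $m$ can be distributed greedily over $m$ processors.
A schedule $\cS$ is therefore a choice of one slot $I_j\subseteq A_j$ per job, of depth at most $m$.
We write $E(\cS)$ for its energy and $\cS^*$ for an optimal schedule.

A \emph{dyadic interval} has the form $[i2^h,(i+1)2^h)$ with $i,h\in\mathbb{Z}$.
A slot is \emph{aligned} if it is a union of at most $4/\eps$ consecutive dyadic intervals of equal length. We fix one such representation and call its members the \emph{cells} of the slot. We use three simple facts.
\begin{itemize}
\item[(A1)] Every slot $I$ contains an aligned slot of length at least $(1-\eps)|I|$. (Use cells whose length lies in $[\eps|I|/4,\eps|I|/2)$.)
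\item[(A2)] Both halves of an aligned slot are aligned.
\item[(A3)] The endpoints of an aligned slot of length at least $y$ are multiples of the least power of two that is at least $\eps y/4$.
\end{itemize}

The width enters only through the next proposition. Throughout, $K=2k+2$.

\begin{proposition}\label{prop:piercing}
Let $P$ be an inclusion-minimal set of points that meets the active intervals of some set of jobs. Then every active interval contains at most $K$ points of $P$.
\end{proposition}
\begin{proof}
By minimality, each point of $P$ has a private active interval, which contains no other point of $P$.
If $A_j$ contained consecutive points $T_1<\dots<T_{2k+3}$ of $P$, the private intervals of $T_2,T_4,\dots,T_{2k+2}$ would be $k+1$ pairwise disjoint active intervals inside $A_j$.
\end{proof}

\section{From Fractional to Non-preemptive Scheduling}
\label{section:fractional}

A \emph{fractional schedule} $x$ gives each job $J_j$ a probability distribution $(x_{j,I})_I$ over finitely many slots $I\subseteq A_j$.
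Its \emph{load} is $\max_t\sum_j\sum_{I\ni t}x_{j,I}$.
We write $E(x,J_j)$ for the expected energy of $J_j$, and $E(x)=\sum_jE(x,J_j)$.
On one processor, a fractional schedule can be cheaper than every schedule by a factor $\Omega(n^{\beta})$~\cite{CLMM}, as can a preemptive one~\cite{BLN}.
Nesting these examples shows how many processors are needed before this relaxation becomes useful.

\begin{proposition}\label{prop:gap}
For every $m\ge1$ and every power of two $R\ge4$, there is an instance with $R^m\le n\le2R^m$ jobs and a fractional schedule $x$ of load at most $m$ such that
\[
\frac{E(\cS^*)}{E(x)}\ \ge\ \frac{4^{-\beta}}{m+1}\,(R/4)^{\beta(\beta/\alpha)^{m-1}}.
\]
\end{proposition}
\begin{proof}
For each level $i=0,\dots,m$, divide $[0,1]$ into $R^i$ equal intervals and make each of them the active interval of a job of work $R^{-i}$.
Let every job choose one half of its interval uniformly. The load is $(m+1)/2\le m$ and the energy is $(m+1)2^{\beta}$.

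Let $f_m$ be the optimal energy of this instance on $m$ processors, with $f_0=\infty$, and let $y$ be the length of the slot of the job of level $0$.
If $y<4/R$, this job alone costs at least $(R/4)^{\beta}$.
Otherwise its slot covers at least $yR-2\ge yR/2$ intervals of level $1$. The jobs inside each of them have only $m-1$ processors and cost at least $f_{m-1}/R$.
The energy is then at least
\[
y^{-\beta}+yf_{m-1}/2\ \ge\ (y^{-\beta})^{1/\alpha}(yf_{m-1}/2)^{\beta/\alpha}\ =\ (f_{m-1}/2)^{\beta/\alpha}.
\]
By induction, $f_m\ge2^{-\beta}(R/4)^{\beta(\beta/\alpha)^{m-1}}$.
\end{proof}

The logarithm of this ratio is $\Omega((\beta/\alpha)^m(\log n)/m)-O(\log(m+1))$.
So the ratio is unbounded as long as $m\le c\log\log n$, for a small constant $c>0$.
In the other direction, we will need the following crude bound, whose proof follows the approach of~\cite{Antoniadis12}.

\begin{proposition}\label{prop:single}
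Given a fractional schedule $x$ of load at most $m$ for a subset of the jobs, we can schedule these jobs on one processor, in polynomial time, with energy at most $(2m(K+1))^{\beta}E(x)$.
\end{proposition}
\begin{proof}
Take a minimal set of points meeting all active intervals, and add one point before and one point after all these intervals. The points divide time into zones.
By Proposition~\ref{prop:piercing}, $A_j$ overlaps at most $K+1$ zones, and it contains an endpoint of each of them.
Let $p_j$ be the expected length of the slot of $J_j$.
Assign $J_j$ to the zone whose intersection with this slot has the largest expected length $p_j'$. Then $p_j'\ge p_j/(K+1)$.
We run $J_j$ for $p'_j/(2m)$ time units.

In a zone $[a,b]$, the assigned jobs that are active at $a$ run from $a$ onwards, in order of deadlines.
Those with deadline at most $d$ satisfy $\sum p'_j\le m(\min\{b,d\}-a)$, by the bound on the load.
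Hence they finish by $d$ and by the midpoint of the zone.
The other assigned jobs are active at $b$, and they are placed symmetrically in the second half.
Finally, $w_j^{\alpha}/p_j^{\beta}\le E(x,J_j)$ by Jensen's inequality.
\end{proof}

\section{Long Containers}
\label{section:containers}

An optimal schedule may give a job a tiny part of its active interval.
We show that jobs can nevertheless be gathered in intervals that are long, in a sense that depends only on $k$ and $\eps$.
A \emph{packing} is a family of slots of depth at most $m$, called \emph{containers}, together with an assignment of each job $J_j$ to a container $H_j\subseteq A_j$.
Its energy is $\sum_Hw(H)^{\alpha}/|H|^{\beta}$, where $w(H)$ is the work assigned to $H$.
By convexity, this is the least energy needed to execute all jobs in their containers.
Let $\eta$ be the largest power of two that is at most $\eps^4/(64K^2)$.

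\begin{proposition}\label{prop:containers}
There is a packing of energy at most $(1-3\eps)^{-\beta}E(\cS^*)$ in which every $H_j$ has length at least $\eta|A_j|$ and distance at least $\eta|A_j|$ from both endpoints of $A_j$.
\end{proposition}
\begin{proof}
We treat each processor of $\cS^*$ separately. Let $p_j$ be the length of the slot of $J_j$.
It suffices to construct disjoint containers with the stated geometry that have room for $(1-3\eps)p_j$ time units for each of their jobs.

\emph{Anchors.}
Among the starting times on the processor, choose a minimal set that meets the active intervals of its jobs.
Add one point before and one point after all active intervals, and call all these points \emph{anchors}.
An active interval contains at most $K$ anchors, and no job runs across an anchor.

Let $a<b$ be consecutive anchors. A job executed in $[a,b)$ is active at some anchor, hence at $a$ or at $b$.
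Move the jobs that are active at $a$ to the left, keeping their order, until they run without idle time from $a$.
Move the others to the right in the same way. All jobs remain in their active intervals.

\emph{First packing.}
Let $a+C_j$ be the new completion times of the jobs moved to the left, and let $u$ be the largest $C_j$.
The jobs with $C_j>(1-\eps)u$ fill an interval $[a+u',a+u)$ with $u'\le(1-\eps)u$.
Assign them to the container $[a+(1-\eps)u',\,a+(1-\eps)u)$, which lies in all their active intervals.
Repeat with the remaining jobs, and treat the jobs moved to the right symmetrically.
What is left of $[a,b)$ is an interval of length at least $\eps(b-a)$, which we declare an empty container.
The containers now partition the time between the first and the last anchor, and they have two properties.
\begin{itemize}
\item[(i)] A non-empty container has length $(1-\eps)\sum p_j$, summed over its jobs.
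\item[(ii)] Every container $H$ lies entirely within distance $|H|/\eps$ of some anchor at which all its jobs are active.
\end{itemize}

\emph{Second packing.}
Let $\theta=\eta/\eps\le\eps^3/(64K^2)$, and call $J_j$ \emph{cramped} if its container is shorter than $\theta|A_j|$.
Remove from each container $H$ a margin of length $\eps|H|$ at both ends.
The jobs that are not cramped stay in the middle part.
They have room for $(1-2\eps)(1-\eps)p_j\ge(1-3\eps)p_j$ time units each.
The requirements on length and distance hold for them, because $(1-2\eps)\theta\ge\eps\theta=\eta$.

The cramped jobs will go to the margins. Let $J_j$ be cramped and put $y=\eps|A_j|/(4K)$.
The anchors cut $A_j$ into at most $K+1$ parts. So some $z\in A_j$ has distance at least $|A_j|/(4K)$ from all anchors and from both endpoints of $A_j$.
By (ii), the container $H$ of the first packing that contains $z$ has length at least $y$. Therefore $|H\cap A_j|\ge y$.
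As $y>\theta|A_j|$, the container of $J_j$ is different from $H$, and it lies in $A_j$. Thus $H$ does not cover $A_j$.
It follows that $H$ has an endpoint $u$ such that $A_j$ contains all points of $H$ within distance $y$ of $u$.

Let $\sigma$ be the power of two with $\eps y/4<\sigma\le\eps y/2$.
Move $J_j$ to the new container formed by the points of $H$ whose distance from $u$ is between $\sigma$ and $2\sigma$.
It lies in a margin of $H$. Its length and its distance from the endpoints of $A_j$ are at least $\sigma>\eps^2|A_j|/(16K)\ge\eta|A_j|$.
Different triples $(H,u,\sigma)$ give disjoint containers.

It remains to check that a new container, of length $\sigma$, has enough room.
Its jobs satisfy $|A_j|<16K\sigma/\eps^2$.
Their active intervals share a point, so the union of these intervals is covered by two of them and contains at most $2K$ anchors.
By (ii), the old containers of these jobs lie within distance $16K\theta\sigma/\eps^3$ of those anchors. By (i),
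\[
(1-\eps)\sum p_j\ \le\ 2K\cdot2\cdot16K\theta\sigma/\eps^3\ \le\ \sigma,
\]
where the sum is over the jobs of the new container.
\end{proof}

\begin{proposition}\label{prop:split}
If every container of a packing holds at most $\nu$ jobs, then there is a schedule with aligned slots $I_j\subseteq H_j$, of length at least $\eps|H_j|/(2\nu)$, whose energy is at most $(1-\eps)^{-2\beta}$ times that of the packing.
\end{proposition}
\begin{proof}
Give each job $J_j$ of a container $H$ its own part of $H$, of length $\bigl((1-\eps)w_j/w(H)+\eps/\nu\bigr)|H|$, and apply (A1).
\end{proof}

\section{Many Processors}
\label{section:many}

Consider the problem of minimizing $E(x)$ over the fractional schedules of load at most $m$ in which $J_j$ uses only aligned slots of length at least $\eps\eta|A_j|/(2n)$.
This is a linear program, which we call (LP).
By (A3) it has polynomially many variables, and the load needs to be bounded only at the endpoints of slots.
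By Propositions~\ref{prop:containers} and~\ref{prop:split}, its value is at most $(1+O(\eps))E(\cS^*)$.

Our rounding step may reject jobs, at a penalty. Thanks to alignment, the probability of a rejection does not depend on $n$.

\begin{proposition}\label{prop:round}
Let $y$ be a fractional schedule with aligned slots and load at most $\Lambda$ for a set $F$ of jobs, and let $b_j\ge0$ be penalties.
Let $M\ge1$ be an integer, and suppose that every sum of independent $0$--$1$ variables with mean at most $\Lambda$ is at least $M$ with probability at most $\pi$.
In deterministic polynomial time we can find a set $F'\subseteq F$ of rejected jobs and a schedule $\cS$ of $F\setminus F'$ on $M$ processors such that
\[
E(\cS)+\sum_{J_j\in F'}b_j\ \le\ E(y)+\frac{4\pi}{\eps}\sum_{J_j\in F}b_j .
\]
\end{proposition}
\begin{proof}
Let every job draw a slot $I_j$ from $y$ independently.
Call a cell of $I_j$ \emph{crowded} if it is contained in the slots of at least $M$ other jobs, and reject the jobs that have a crowded cell.
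If $M+1$ slots contain a time $t$, then the shortest of their cells containing $t$ lies in all of them, so one of these jobs is rejected.
The accepted slots therefore have depth at most $M$.

The left-hand side of the claim is at most
\[
\Phi=\sum_{J_j\in F}\Bigl(w_j^{\alpha}/|I_j|^{\beta}+b_j\cdot(\mbox{number of crowded cells of }I_j)\Bigr).
\]
Given $I_j$, each of its at most $4/\eps$ cells is crowded with probability at most $\pi$. So the expectation of $\Phi$ is at most the right-hand side.
The distribution of a sum of independent $0$--$1$ variables can be computed by repeated convolution.
Hence we can evaluate the expectation of $\Phi$ after fixing the slots of any jobs, and fix all slots one by one without increasing it.
\end{proof}

For a power of two $q$, let $x^{(q)}$ arise from $x$ by cutting the drawn slot into $q$ equal parts and keeping one of them uniformly at random.
This divides the load by $q$ and multiplies the energy by $q^{\beta}$. The slots remain aligned by (A2).

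\algo{Many} sets $\mu=\lceil\eps m\rceil$ processors aside, lowers the load slightly, and rounds on the other processors.
The rejected jobs are then offered to the spare processors, one after the other, with shorter and shorter slots.
Shorter slots cost more but collide less, and the fewer jobs remain, the shorter the slots we can afford.
The progress is doubly exponential, much as in balanced allocations~\cite{ABKU}.
The penalties are given by
\[
\Delta=2^{\beta}+4m/\eps,\qquad\Gamma_i=\Delta^{\alpha}(K+1)^{\beta(\beta/\alpha)^{i-1}}\quad(i\ge1).
\]
Note that $\Gamma_i=\Delta\,\Gamma_{i-1}^{\beta/\alpha}$ for $i\ge2$.

\begin{algorithm}[h!]
\algo{Many}
\begin{algorithmic}[1]
\STATE Compute an optimal solution $x$ of (LP) and set $\mu=\lceil\eps m\rceil$;
\STATE Apply Proposition~\ref{prop:round} to $(1-6\eps)x+6\eps x^{(2)}$ with $M=m-\mu$ and $b_j=\Gamma_{\mu}E(x,J_j)$, using the processors $\mu+1,\dots,m$; let $F$ be the set of rejected jobs;
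\FOR{$i=\mu$ down to $2$}
\STATE Let $q$ be the least power of two that is at least $\Gamma_{i-1}^{1/\alpha}$;
\STATE Apply Proposition~\ref{prop:round} to $x^{(q)}$ restricted to $F$, with $M=1$ and $b_j=\Gamma_{i-1}E(x,J_j)$, using processor $i$; replace $F$ by the set of rejected jobs;
\ENDFOR
\STATE Schedule $F$ on processor $1$ by applying Proposition~\ref{prop:single} to $x$ restricted to $F$;
\RETURN the union of these schedules;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:many}
For fixed $\alpha>1$ there is a constant $C$ such that, for every $\eps\in(0,1/2]$, \algo{Many} yields a $(1+\eps)$-approximation for all instances of $S|r_j,d_j|E$ that satisfy~(\ref{eqn:threshold}). It is deterministic and runs in time polynomial in $L$ and $1/\eps$.
\end{theorem}
\begin{proof}
Write $E(x,F)=\sum_{J_j\in F}E(x,J_j)$.
We first show by induction on $i$ that, if $F$ is the set offered to processor $i$, then the processors $1,\dots,i$ together consume at most $\Gamma_iE(x,F)$.
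For $i=1$ this is Proposition~\ref{prop:single}, because $\Delta^{\alpha}\ge(2m)^{\beta}$.
For $i\ge2$ the load of $x^{(q)}$ is at most $m/q$, so Markov's inequality allows $\pi=m/q$.
By the induction hypothesis, the penalties of the rejected jobs pay for the processors $1,\dots,i-1$.
Proposition~\ref{prop:round} therefore bounds the energy by
\[
\Bigl(q^{\beta}+\frac{4m}{\eps q}\,\Gamma_{i-1}\Bigr)E(x,F)\ \le\ \Delta\,\Gamma_{i-1}^{\beta/\alpha}E(x,F)\ =\ \Gamma_iE(x,F).
\]

In Line~2 the load is at most $\Lambda=(1-3\eps)m$, while $M\ge(1-2\eps)m=\Lambda+\eps m$.
By the Chernoff bound, a sum of independent $0$--$1$ variables with mean at most $\Lambda$ reaches $\Lambda+h$ with probability at most $e^{-h^2/(2(\Lambda+h))}$.
So we may take $\pi=e^{-\eps^2m/2}$, and the whole schedule has energy at most
\begin{equation}\label{eqn:many}
\Bigl(1+6\eps2^{\beta}+\frac4\eps\,e^{-\eps^2m/2}\,\Gamma_{\mu}\Bigr)E(x).
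\end{equation}
For $C$ large enough, the second term of~(\ref{eqn:threshold}) gives $(\beta/\alpha)^{\mu-1}\le1/\log(K+1)$, and hence $\Gamma_{\mu}\le2^{\beta}\Delta^{\alpha}$.
With $u=\eps^2m$, the last term in the parentheses of~(\ref{eqn:many}) is then $O(\eps^{-1-3\alpha}u^{\alpha}e^{-u/2})$.
This is at most $\eps$, since $u\ge C\log(1/\eps)$. The ratio follows.

There are at most $m$ rounds, and every $q$ is polynomial in $n$ and $1/\eps$. This gives the running time.
\end{proof}

Choosing the smallest $\eps$ allowed by~(\ref{eqn:threshold}) and using $k\le n$, we obtain the following.

\begin{corollary}
For fixed $\alpha>1$ there is a constant $C'$ such that the instances of $S|r_j,d_j|E$ with $n\ge4$ and $m\ge C'\log\log n$ can be approximated in polynomial time within
\[
1+O\Bigl(\sqrt{\frac{\log m}{m}}+\frac{\log\log n}{m}\Bigr).
\]
\end{corollary}

\section{Few Processors}
\label{section:few}

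In this section we give a scheme whose running time is exponential in $m$.
We first reduce the number of jobs of each scale that are active at the same time.
We then show that only few subsets of them need to be considered, and finally we find a schedule by dynamic programming. Let
\[
N=\frac{20m}{\eps\eta^3},\qquad Q=\frac{10N}{\eps\eta^2}.
\]
Thus $Q=(km/\eps)^{O(1)}$, and $Q$ exceeds $K$, $m$, $N$ and $1/\eps$.

\subsection{The reduced instance}

The \emph{scale} of $J_j$ is the power of two $\lambda$ with $2\lambda\le|A_j|<4\lambda$. Jobs keep their scales during the following three steps.
\begin{enumerate}
\item Round both endpoints of $A_j$ inwards to multiples of $\eta\lambda$.
The new interval has length at least $\lambda$. Its \emph{center} is the first multiple of $\lambda$ that it contains.
The jobs with the same scale and center form a \emph{cluster}. Those that also have the same new interval form a \emph{type}.
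\item For a type of total work $V$, let $v=\eps\eta V/(4m)$.
While the type has two jobs of work less than $v$, merge them into one job by adding their works.
\item In a cluster whose largest work is now $w^*$, round every work up to the next value of the form $w^*(1+\eps)^{-i}$ with $0\le i\le\lceil2\log_{1+\eps}Q\rceil$.
The jobs of a cluster with equal work form a \emph{group}.
\end{enumerate}
We call the result the \emph{reduced instance}.
Any schedule for it gives a schedule for the original instance of no larger energy: the parts of a merged job run one after the other in its slot.

The new intervals of a cluster with center $c$ lie in $(c-\lambda,c+4\lambda)$ and contain $c$.
So at any time at most five clusters of each scale have an active job, and a cluster has at most $4/\eta^2$ types.
After Step~2 a type has at most $V/v+1\le5m/(\eps\eta)$ jobs.
Hence a cluster has at most $N$ jobs, and it has $O(\eps^{-1}\log Q)$ groups.

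A slot is \emph{admissible} for a reduced job of scale $\lambda$ if it is aligned, lies in the new interval of the job, and has length at least $\lambda/Q$.
By (A3), each job has $Q^{O(1)}$ admissible slots.

\begin{proposition}\label{prop:reduced}
The reduced instance has a schedule of energy at most $(1+O(\eps))E(\cS^*)$ in which every job of scale $\lambda$ has an aligned slot of length at least $2\lambda/Q$.
\end{proposition}
\begin{proof}
Take the packing of Proposition~\ref{prop:containers}. Step~1 moves endpoints by less than $\eta|A_j|$, so the packing remains valid.
A container $H$ that holds a job of scale $\lambda$ satisfies
\begin{equation}\label{eqn:scales}
2\eta\lambda\le|H|<4\lambda .
\end{equation}
The containers used by one type lie in an interval shorter than $4\lambda$ and have depth at most $m$. So there are at most $2m/\eta$ of them.

For Step~2, consider one type. Allow each of its containers $1+\eps$ times the work of this type that it held before.
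Leave the unmerged jobs in place and insert the merged jobs, whose works are less than $2v$, one at a time.
The unused allowance is always at least $\eps V$ in total, and thus at least $\eps\eta V/(2m)=2v$ in some container.
All merged jobs therefore fit, and over all types the energy grows by a factor of at most $(1+\eps)^{\alpha}$.

By~(\ref{eqn:scales}), a container holds jobs of at most $\log(2/\eta)\le1/\eta$ scales, and hence at most $5N/\eta$ jobs.
Proposition~\ref{prop:split} gives aligned slots of length at least $\eps\eta^2\lambda/(5N)=2\lambda/Q$.

In Step~3, each work either grows by a factor of at most $1+\eps$, or ends up at most $w^*/Q^2$.
In one cluster the jobs of the second kind cost at most
\[
N\Bigl(\frac{w^*}{Q^2}\Bigr)^{\alpha}\Bigl(\frac Q\lambda\Bigr)^{\beta}
=\frac{N}{Q^2}\Bigl(\frac4Q\Bigr)^{\beta}\frac{(w^*)^{\alpha}}{(4\lambda)^{\beta}}
\ \le\ \eps\,\frac{(w^*)^{\alpha}}{(4\lambda)^{\beta}} .
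\]
This is at most $\eps$ times the energy of the largest job of the cluster.
\end{proof}

For the rest of this section, jobs and active intervals are those of the reduced instance, unless we call them original.

\subsection{Patterns}

For every group, fix an order by deadlines and an order by release dates. Let $h=2m+2+\lceil\log_{1+\eps}N\rceil$.
A \emph{pattern} of the group is a subset obtained as follows: cut the deadline order into at most $h$ consecutive \emph{blocks}, and take from each block an initial segment of its jobs in the release order.
A pattern is described by $2h$ integers between $0$ and $N$, so a group has at most $(N+1)^{2h}$ patterns.

\begin{proposition}\label{prop:patterns}
The reduced instance has a schedule $\cS'$ with admissible slots and energy at most $(1+O(\eps))E(\cS^*)$ such that, for every time $t$ and every group, the jobs of the group that start before $t$ form a pattern.
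\end{proposition}
\begin{proof}
Start from Proposition~\ref{prop:reduced} and consider one group, with center $c$.
Call a job \emph{early} if it finishes by $c$, \emph{late} if it starts at or after $c$, and \emph{central} otherwise. At most $m$ jobs are central.
Let $J_1,J_2,\dots$ be the late jobs in the deadline order, and let $I_1,I_2,\dots$ be their slots.
Note that $I_1,\dots,I_i$ all lie in $[c,d_i]$.

Choose the residue class of indices modulo $1/\eps$ whose slots have the least total energy, and replace each of these slots by its two halves.
This gives a list $I'_1,I'_2,\dots$ in which, for every $i$, the first $i+\lfloor\eps i\rfloor$ slots come from $I_1,\dots,I_i$.
Move $J_i$ to $I'_i$, which is admissible for it, and discard the unused slots.
All works in the group are equal, so its energy grows by a factor of at most $1+\eps2^{\alpha}$. The depth does not grow.

Define $i_1=1$ and $i_{s+1}=i_s+\lfloor\eps i_s\rfloor+1>(1+\eps)i_s$.
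If $i_s\le i<i_{s+1}$, then $J_i$ now finishes by $d_{i_s}$.
Cut the deadline order of the whole group just before each $J_{i_s}$, and on both sides of each central job. This creates at most $h$ blocks.

In every block, all slots end by the earliest deadline of the block.
This is clear for a central job, which is alone in its block, and for early jobs, because no deadline precedes $c$.
A late job $J_i$ with $i_s\le i<i_{s+1}$ finishes by $d_{i_s}$, and its block does not begin before $J_{i_s}$.

Finally, permute the slots within each block, so that the $i$-th job in the release order gets the slot with the $i$-th smallest starting time.
That starting time is at least the $i$-th smallest release date of the block, and all deadlines are met by the previous paragraph.
The energy is unchanged. In each block, the jobs that start before $t$ now form an initial segment in the release order.
\end{proof}

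\subsection{The dynamic program}

Jobs of many scales may be active at the same time. We therefore cut time only at points where few scales matter.
Fix a minimal set $P$ of points that meets all original active intervals.
We build a binary tree of intervals with root $[\min_jr_j,\max_jd_j)$.

A node $[a,b)$ is a leaf if it contains no admissible slot.
Otherwise, take a job that maximizes $\ell=|A_j\cap[a,b)|$.
This intersection contains at most $K$ points of $P$, so it includes an open interval of length $\ell/(K+1)$ without such points.
In the latter we choose a \emph{cut} $t$ at distance at least $\ell/(4K)$ from both ends.
As $K\ge4$, we can take for $t$ a multiple of the largest power of two not exceeding $\ell/(4K)$, which keeps its encoding short.
The children of the node are $[a,t)$ and $[t,b)$. The cut has two properties.
\begin{itemize}
\item[(T1)] A job that is active at $t$ has scale $\lambda>\ell/(16K)$. Indeed, its interval lies in an original active interval shorter than $4\lambda$, which contains both $t$ and a point of $P$.
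\item[(T2)] A job that has an admissible slot inside $[a,b)$ has scale $\lambda\le Q\ell$, by the choice of $\ell$.
\end{itemize}
Let $Y_t$ be the union of the groups of scale at most $Q\ell$ that have a job active at $t$.
By (T1), $Y_t$ involves $O(\log Q)$ scales, and thus $O(\eps^{-1}\log^2Q)$ groups and $Q^{O(1)}$ jobs.
Let $\gamma$ be the least power of two that is at least $\eps\ell/(64KQ)$, and let $Z_t$ be the set of multiples of $\gamma$ within distance $\ell$ of $t$. Then $|Z_t|=Q^{O(1)}$.
For the two endpoints of the root, both sets are empty.

\begin{proposition}\label{prop:tree}
The number of nodes of the tree is polynomial in $L$ and $Q$.
\end{proposition}
\begin{proof}
Consider the path from the root to an internal node, and let $y$ be the length of an admissible slot inside that node. All along the path, $\ell\ge y$.
Whenever $J_j$ defines $\ell$, the intersection of $A_j$ with the current node loses at least a $1/(4K)$ fraction of its length.
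So this happens at most $1+4K\ln(|A_j|/y)=O(K(L+\log Q))$ times, and the height of the tree is polynomial.
The internal nodes of one level are disjoint and each contains an admissible slot, so there are at most $nQ^{O(1)}$ of them.
\end{proof}

A \emph{state} of a node $[a,b)$ is a pair $(X,O)$. Here $X$ stands for the jobs executed entirely inside the node, and $O$ for the time that other jobs occupy in it.
We allow only the following pairs. The set $X$ has the form
\begin{equation}\label{eqn:state}
X=\{J_j:\ (r_j\ge a\mbox{ or }J_j\in U)\mbox{ and }(d_j\le b\mbox{ or }J_j\in U')\},
\end{equation}
where $U$ arises from $Y_a$ by removing one pattern from each group, and $U'$ arises by taking one pattern from each group of $Y_b$ and then removing at most $m$ jobs.
The multiset $O$ consists of at most $2m$ subintervals of $[a,b)$. Each of them is $[a,b)$ itself, or $[a,z)$ with $z\in Z_a$, or $[z,b)$ with $z\in Z_b$.
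The states of a node can be listed directly, and their number is at most
\begin{equation}\label{eqn:count}
(N+1)^{O(h\eps^{-1}\log^2Q)}\,Q^{O(m)}\ =\ 2^{O(\eps^{-1}(m+\eps^{-1}\log Q)\log^3Q)} .
\end{equation}

\begin{proposition}\label{prop:states}
For a node $[a,b)$, let $X$ be the set of jobs whose slots in $\cS'$ lie inside $[a,b)$, and let $O$ consist of the non-empty intersections of the other slots of $\cS'$ with $[a,b)$. Then $(X,O)$ is a state.
\end{proposition}
\begin{proof}
Let $U$ be the set of jobs of $Y_a$ that start at or after $a$, and let $U'$ be the set of jobs of $Y_b$ that finish by $b$.
Both have the required form, by Proposition~\ref{prop:patterns} and because at most $m$ jobs run across $b$.
Every job on the right-hand side of~(\ref{eqn:state}) is executed inside $[a,b)$.
Conversely, let $J_j\in X$ and $r_j<a$. Then $a$ is the cut of an ancestor, $J_j$ is active at $a$, and its slot lies inside that ancestor.
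By (T2) we have $J_j\in Y_a$, and so $J_j\in U$. The same argument applies at $b$.

Every member of $O$ comes from one of the at most $2m$ slots that have $a$ or $b$ in their interior.
Suppose that such a slot runs across $a$ and ends at $z<b$, and let $\ell$ belong to the ancestor whose cut is $a$.
Then $z-a\le\ell$ by the choice of $\ell$.
By (T1) the slot is longer than $\ell/(16KQ)$, so (A3) gives $z\in Z_a$. The case of $b$ is symmetric.
\end{proof}

We now define the \emph{value} of a state $(X,O)$.
At a leaf, it is $0$ if $X=\emptyset$ and $O$ has depth at most $m$, and it is $\infty$ otherwise.
At an internal node $[a,b)$ with cut $t$, a \emph{transition} consists of
\begin{itemize}
\item a set $X_0\subseteq X\cap Y_t$ of at most $m$ jobs, each with an admissible slot inside $[a,b)$ that has $t$ in its interior, and
\item states $(X_1,O_1)$ and $(X_2,O_2)$ of the two children, such that $X_0,X_1,X_2$ partition $X$, and $O_i$ consists of the non-empty intersections of child $i$ with the members of $O$ and with the slots of $X_0$.
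\end{itemize}
The cost of the transition is the energy of the jobs of $X_0$ plus the values of the two states.
The value of $(X,O)$ is the least cost of a transition, or $\infty$ if there is none.

\begin{algorithm}[h!]
\algo{Few}
\begin{algorithmic}[1]
\STATE Construct the reduced instance and the tree;
\STATE Compute the values of all states, from the leaves to the root;
\STATE Starting from the state of the root with all jobs and $O=\emptyset$, follow cheapest transitions and collect their slots;
\RETURN the corresponding schedule of the original instance;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:few}
For fixed $\alpha>1$ and every $\eps\in(0,1/2]$, \algo{Few} yields a $(1+\eps)$-approximation for $S|r_j,d_j|E$ in time $2^{O(\eps^{-1}(m+\eps^{-1}\log Q)\log^3Q)}L^{O(1)}$, where $Q=(km/\eps)^{O(1)}$.
\end{theorem}
\begin{proof}
By induction from the leaves, a state $(X,O)$ of finite value yields admissible slots for $X$ inside its node, whose energy is that value and which have depth at most $m$ together with $O$.
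Indeed, a transition gives each job of $X$ exactly one slot, and inside child $i$ the multiset $O_i$ accounts for both $O$ and the slots of $X_0$.

By Proposition~\ref{prop:states}, $\cS'$ induces a state at every node.
The induced states of the leaves have value $0$, since a leaf contains no admissible slot.
At an internal node, at most $m$ jobs of $X$ run across the cut $t$, and they belong to $Y_t$ by (T2).
Together with the induced states of the children they form a transition.
Hence the value at the root is at most $E(\cS')\le(1+O(\eps))E(\cS^*)$, and the algorithm returns a feasible schedule of at most this energy.

For each state we try $Q^{O(m)}$ choices of $X_0$ and its slots, and all pairs of states of the children.
The running time follows from~(\ref{eqn:count}) and Proposition~\ref{prop:tree}.
\end{proof}

\section{General, Clique and Agreeable Instances}
\label{section:general}

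It remains to combine the two algorithms.

\begin{theorem}\label{thm:main}
For fixed $\alpha>1$ and every $\eps\in(0,1/2]$, there is a deterministic $(1+\eps)$-approximation algorithm for $S|r_j,d_j|E$, with $m$ part of the input, that runs in time
\[
2^{O(\eps^{-3}\log^4(k/\eps))}\,L^{O(1)}
\]
on instances of width $k$ and input length $L$.
\end{theorem}
\begin{proof}
If~(\ref{eqn:threshold}) holds, we apply Theorem~\ref{thm:many}.
Otherwise $m=O(\eps^{-2}\log(k/\eps))$. Then $\log Q=O(\log(k/\eps))$, and Theorem~\ref{thm:few} gives the claimed time.
\end{proof}

\begin{corollary}
For fixed $\alpha$ and $\eps$, the problem $S|r_j,d_j|E$ can be approximated within $1+\eps$ in time $n^{O(\log^3n)}L^{O(1)}$, and in polynomial time on instances of width $2^{O((\log n)^{1/4})}$.
In particular, it is not APX-hard unless every problem in $\mathcal{NP}$ can be solved in quasi-polynomial time.
\end{corollary}

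\begin{corollary}
For fixed $\alpha$, each of the problems $S|\mbox{agreeable}|E$, $S|\mbox{clique}|E$, $S|r_j=0,d_j|E$ and $S|r_j,d_j=d|E$ can be approximated within $1+\eps$ in time $2^{O(\eps^{-3}\log^4(1/\eps))}L^{O(1)}$, for any number of processors.
\end{corollary}

\end{document}
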